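# Point-Scatterer Recovery from Limited-Aperture Data via Overhanging Hankel Pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nuclear norm Hankel completion of the far field of planar point scatterers when the pencil $(A,B)$ is not aperture-admissible, so that $A+B$ extends beyond the accessible frequencies. Whole regions of the Hankel matrix are then never observed, and guarantees based on uniform random sampling do not apply.

We show that, for square pencils, admissibility can be replaced by a condition on one point. Suppose that the center of the pencil lies in the convex hull of the aperture points of depth at least $C/\Delta$. Then all sufficiently large pencils recover every $\Delta$-separated scene exactly, with arbitrary complex amplitudes. If the center is farther than $C/\Delta$ from the convex hull of the aperture, they recover no such scene. The positive result persists with $O(s\log^2(2s)\log(2/\Delta))$ random receivers for $s$ scatterers, however large the pencil is. It follows from a general theorem, valid for arbitrary observation sets, which converts a nondegenerate total variation certificate with vanishing complex gradient into a certificate for a finite Hankel matrix. The vanishing of the gradient is also necessary.

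**Keywords.** Point scatterers, limited aperture, Hankel completion, nuclear norm, super-resolution, dual certificate

**MSC codes.** 15A83, 35R30, 42A15, 90C25, 94A12

## 1. Introduction

In the Born approximation, the far field of finitely many point scatterers on a plane is a two-dimensional exponential sum. Its Hankel matrices have low rank, and missing measurements can be sought by minimizing their nuclear norm [3]. A limited receiver aperture gives access only to a set $S_{\rm ap}\subset\mathbb Z^2$ of frequencies, which may be disconnected or thin.

Li, Lu, and You [8] adapt this method to the aperture by choosing row and column sets with $A+B\subset S_{\rm ap}$. They call such pencils *aperture-admissible* and prove recovery from random samples of $A+B$. The requirement can be severe, since some apertures contain no sum set with $|A|,|B|\ge2$. We ask whether it is needed. If one takes an ordinary square pencil that overhangs the aperture, and treats the inaccessible frequencies as missing, when is the completion still exact?

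The guarantees in [3, 8] assume that every frequency in $A+B$ is equally likely to be observed. Chen and Chi [3] observed extrapolation from low frequencies numerically, without a guarantee. For fixed observation patterns, Dai and Pelckmans [4], Usevich and Comon [11], and Gillard and Usevich [6] treat one-sided continuation under conditions on the moduli of the exponentials. The worst-case bound of Xu et al. [12, Theorem 1] needs no separation, but it requires every missing antidiagonal to be long, which excludes overhang. Total variation minimization, in contrast, is known to extrapolate separated sources [2], and its exactness is governed by dual polynomials [5, 10]. These polynomials do not directly certify the Hankel program, whose subgradients must agree exactly with the polar factor of a finite matrix. That factor depends on all the amplitudes.

This paper makes the following contributions.

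(i) For an arbitrary observation set of bandwidth $m$, we prove that a sufficiently nondegenerate dual polynomial with zero complex gradient at the sources certifies every square pencil of side $n\ge Cm$. The constant depends only on the margin of the certificate. The gradient condition is necessary for large pencils.

(ii) We obtain a geometric criterion: the center of the pencil must lie in the convex hull of the aperture. This is necessary and sufficient for large pencils, up to a boundary layer of the aperture of width $O(1/\Delta)$. In particular, Hankel completion extrapolates low-pass data exactly by an arbitrary factor, at the order of separation in [2].

(iii) We show that the receivers may be subsampled at a rate independent of the pencil size. We also obtain recovery on a ring of unit width, and on apertures where every admissible Hankel matrix has rank at most one.

**Notation and organization.** For $k\in\mathbb C^2$, $|k|$ is the maximum norm. On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, $|t|$ is the corresponding periodic distance to $0$. The symbols $\|\cdot\|$, $\|\cdot\|_*$, and $\|\cdot\|_\infty$ denote the Euclidean or spectral norm, the nuclear norm, and the supremum norm on $\mathbb T^2$. For a matrix, $\operatorname{Re}$ is the Hermitian part. Intervals of indices consist of integers. We write $\mathcal P_\Omega=\operatorname{span}\{e^{ik\cdot t}:k\in\Omega\}$. A trigonometric polynomial has degree at most $N$ if its frequencies lie in $[-N,N]^2$. Constants $C,c>0$ are numerical unless stated otherwise.

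Section 2 gives the model, Section 3 states the results, and Sections 4 and 5 contain examples and concluding remarks. All proofs are in the appendix.

## 2. Data model and overhanging pencils

### 2.1. Point-scatterer data

After the locations are rescaled by the frequency spacings, the Born data of [8] are
$$
x_k=\sum_{j=1}^s c_je^{-ik\cdot t_j},\qquad k\in\mathbb Z^2,\quad t_j\in\mathbb T^2,\quad c_j\in\mathbb C\setminus\{0\}.
$$
For $0<\Delta\le1$, the scene is *$\Delta$-separated* if $|t_j-t_l|\ge\Delta$ whenever $j\ne l$. We set
$$
\sigma_j=c_j/|c_j|,\qquad d(t)=\min_j|t-t_j|.
$$
The data are observed without noise on a finite set $\Omega\subset S_{\rm ap}$. No assumption is made on the ratios $|c_j|/|c_l|$.

### 2.2. The completion problem

For finite $A,B\subset\mathbb Z^2$, let $S=A+B$ and $\mathcal H(u)=[u_{a+b}]_{a\in A,\,b\in B}$. We consider
$$
\min_{u\in\mathbb C^S}\|\mathcal H(u)\|_*\quad\text{subject to}\quad u_k=x_k,\quad k\in\Omega\cap S.\tag{2.1}
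$$
This is the noiseless program of [8] without the requirement $S\subset S_{\rm ap}$. The scene is *recovered* if $x|_S$ is the unique minimizer. Enlarging $\Omega$ preserves recovery.

The *square pencil of side $n$ and center $k_0\in\mathbb Z^2$* is $A=[0,n)^2$, $B=k_0-A$. It gives the usual block Hankel matrix of $S=k_0+(-n,n)^2$. Translating the frequencies changes only the phases of the $c_j$, so we take $k_0=0$ throughout.

## 3. Recovery theory for overhanging pencils

We first relate (2.1) to dual polynomials, and then express the result in terms of the aperture geometry.

### 3.1. Recovery parameters

**Definition 3.1.** A *flat certificate* is a polynomial $\eta\in\mathcal P_\Omega$ such that $\|\eta\|_\infty\le1$, $\eta(t_j)=\sigma_j$, and $\nabla\eta(t_j)=0$ for all $j$. For $\Omega\subset[-m,m]^2$, it has *margin* $\delta\in(0,1]$ if the following hold.

- (C1) $|\eta(t)|\le1-\delta\min\{1,m^2d(t)^2\}$ for all $t$.
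- (C2) For all $|\alpha_j|\le1$ and $|\beta_j|\le m$, some $\zeta\in\mathcal P_\Omega$ satisfies $\zeta(t_j)=\alpha_j$, $\nabla\zeta(t_j)=\beta_j$, and $\|\zeta\|_\infty\le1/\delta$.

Condition (C1) is a quantitative form of the nondegeneracy in [5]. A general total variation certificate satisfies only $\operatorname{Re}(\bar\sigma_j\partial_i\eta(t_j))=0$. Flatness requires its phase to be stationary as well.

### 3.2. Completion guarantees

**Theorem 3.2 (Exact completion).** *There are numerical constants $C_0,C_1$ with the following property. Let $\Omega\subset[-m,m]^2$ be arbitrary. Suppose that a $\Delta$-separated scene has a flat certificate $\eta$ of margin $\delta$, and that*
$$
-\operatorname{Re}\bigl(\bar\sigma_j\nabla^2\eta(t_j)\bigr)\succeq C_0\Delta^{-2}\mathbf I,\qquad 1\le j\le s.\tag{3.1}
$$
*Then every square pencil of side $n\ge C_1\delta^{-14}m$ recovers the scene.*

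By (C1), the left side of (3.1) is at least $\delta m^2\mathbf I$. Hence (3.1) is automatic when $\Delta\ge\sqrt{C_0/\delta}\,/m$. The next result gives two necessary conditions.

**Proposition 3.3.** *(i) Let $A,B$ be arbitrary, and let $x|_S\ne0$ minimize (2.1). If $\mathcal H(x)=\sum_i\lambda_i\xi_i\xi_i'^*$ is a singular value decomposition, then*
$$
\bar k:=\frac1{\sum_i\lambda_i}\sum_i\lambda_i\Bigl(\sum_{a\in A}|\xi_i(a)|^2a+\sum_{b\in B}|\xi'_i(b)|^2b\Bigr)\in\operatorname{conv}\Omega .
$$
*(ii) If $x|_S$ minimizes (2.1) for square pencils of infinitely many sides $n$, then the scene has a flat certificate.*

**Remark 3.4.** The scale $\Delta^{-2}$ in (3.1) is intrinsic to Hankel matrices. Take two scatterers with $t_2-t_1=(\Delta,0)$ and $\sigma_2=-\sigma_1$, and let $n\Delta\in2\pi\mathbb Z$. Then the polynomial associated with any nuclear norm subgradient has curvature at least $4\Delta^{-2}$ at $t_1$ in the direction of $t_2$; see Section A.3.

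### 3.3. Verifiable geometry and pencil placement

Flat certificates can be built from a point spread function with small sidelobes. The construction is that of Candès and Fernandez-Granda [2], stated in the form we need.

**Proposition 3.5.** *For each $c_0>0$ there are $\varepsilon_0,\delta>0$ with the following property. Let $\Omega\subset[-R,R]^2$, and let $K\in\mathcal P_\Omega$ satisfy*
$$
K(0)=1,\qquad\nabla K(0)=0,\qquad|K(t)|\le1-c_0\min\{1,R^2|t|^2\}.\tag{3.2}
$$
*Suppose that, whenever $t_j$ is a scatterer nearest to $t$,*
$$
\sum_{l\ne j}\max_{0\le i\le3}R^{-i}\|\nabla^iK(t-t_l)\|\le\varepsilon_0.\tag{3.3}
$$
*Then, for all phases $\sigma_j$, there is a flat certificate of margin $\delta$ with $m=R$.*

Our main geometric result is the following.

**Theorem 3.6 (Convex hull criterion).** *There are numerical constants $C_2,C_3$ such that the following hold for square pencils centered at $0$. In (i) and (ii), let $R\ge C_2/\Delta$ be an integer, and let $k_1,k_2,k_3\in\mathbb Z^2$, not necessarily distinct, satisfy*
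$$
0\in\operatorname{conv}\{k_1,k_2,k_3\}.
$$
*Set $\Lambda_i=k_i+[-R,R]^2$ and $m=R+\max_i|k_i|$.*

*(i) If $\Omega\supset\Lambda_1\cup\Lambda_2\cup\Lambda_3$, then every $\Delta$-separated scene is recovered for every $n\ge C_3(m/R)^{28}m$.*

*(ii) Suppose instead that $\Omega$ contains $\nu\ge C_3s\log^2(2s)\log R$ independent uniform samples from each $\Lambda_i$. With probability at least $1-R^{-10}$, all $\Delta$-separated scenes with at most $s$ scatterers are recovered for all such $n$.*

*(iii) If $\operatorname{dist}(0,\operatorname{conv}\Omega)\ge C_2/\Delta$ and $n\ge C_2/\Delta$, then no $\Delta$-separated scene is even a minimizer of (2.1).*

By Carathéodory's theorem, (i) applies whenever $0$ lies in the convex hull of $\{k:k+[-R,R]^2\subset\Omega\}$. The center itself need not be accessible. For apertures of fixed shape we obtain a dichotomy.

**Corollary 3.7.** *Let $\mathcal D\subset\mathbb R^2$ be nonempty, bounded, and open, and let $\Omega=\lambda\mathcal D\cap\mathbb Z^2$. There is a constant $C_{\mathcal D}$ such that the following hold for all $\Delta\ge C_{\mathcal D}/\lambda$ and $n\ge C_{\mathcal D}\lambda$. If $0\in\operatorname{conv}\mathcal D$, every $\Delta$-separated scene is recovered. If $0\notin\overline{\operatorname{conv}\mathcal D}$, none is.*

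## 4. Examples

**Example 4.1 (Low-pass data).** Take $k_1=k_2=k_3=0$ and $R=\lceil C_2/\Delta\rceil$. The data on $[-R,R]^2$ are then extrapolated exactly to $(-n,n)^2$ for every $n\ge C_3R$. The observed fraction of the Hankel matrix may be arbitrarily small.

**Example 4.2 (Disconnected windows).** For several open acquisition windows of fixed shape, Corollary 3.7 allows any center inside their convex hull. The program fills the gaps between the windows and the region around them. A center outside the closed hull makes it fail for all well-separated scenes. Total variation minimization has no such restriction, since one window already certifies these scenes.

**Example 4.3 (A thin ring).** Receivers at nearly constant elevation give
$$
\Omega=\{k\in\mathbb Z^2:R-1\le\|k\|\le R\}.
$$
Every scene with $\Delta\ge Cs^{3/2}/R$ is recovered for all $n\ge CR$; see Section A.6. This aperture contains no $3\times3$ block, so no admissible pencil has the Cartesian cores used in [8].

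**Example 4.4 (Nonredundant apertures).** Let $S_{\rm ap}=\Omega$ consist of $\nu=\lceil Cs\log^2(2s)\log R\rceil$ independent uniform points of $[-R,R]^2$. With probability $1-O(\nu^4/R^2)$, the equation $k+k'=k''+k'''$ has only trivial solutions in $\Omega$. The identity
$$
(a+b)+(a'+b')=(a+b')+(a'+b)
$$
then forces $\min\{|A|,|B|\}=1$ for every admissible pencil. Nevertheless, by Theorem 3.6(ii), with high probability the square pencils of side $n\ge C_3R$ recover all $C_2/R$-separated scenes of $s$ scatterers.

## 5. Concluding remarks

Exact Hankel completion does not require the pencil to fit inside the aperture. Large square pencils behave like total variation minimization with one additional constraint, namely that the certificate has stationary phase at the sources. Geometrically, this places the center of the pencil in the convex hull of the aperture. Our results concern noiseless data, and the constants and exponents have not been optimized. Noise bounds, sufficient conditions for nonsquare pencils, and degenerate flat certificates remain open.

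## Appendix A. Proofs

For a square pencil we relabel the columns so that $\mathcal H(u)=[u_{a-b}]_{a,b\in A}$. Set
$$
v(t)=n^{-1}(e^{-ia\cdot t})_{a\in A},\qquad v_j=v(t_j),\qquad V=[v_1\ \cdots\ v_s],\qquad X_i=\operatorname{diag}\bigl(a_i-\tfrac{n-1}2\bigr).
$$
Let $P$ be the orthogonal projection onto $\mathcal V=\operatorname{range}V$. We have $\mathcal H(x)=n^2\sum_jc_jv_jv_j^*$. When $V$ has full column rank, the polar factor $Q=PQP$ of this matrix is unitary on $\mathcal V$. The *subgradients* of the nuclear norm at $\mathcal H(x)$ are the contractions $W$ that agree with $Q$ on $\mathcal V$. For such $W$, also $W^*=Q^*$ on $\mathcal V$.

The *symbol* of a matrix $W$ is
$$
q_W(t)=v(t)^*Wv(t)=n^{-2}\sum_{a,b}W_{ab}e^{i(a-b)\cdot t}.
$$
It satisfies $\|q_W\|_\infty\le\|W\|$. We have $q_W\in\mathcal P_\Omega$ exactly when $\operatorname{tr}(W^*\mathcal H(h))=0$ for all $h$ vanishing on $\Omega\cap S$. Thus $x|_S$ minimizes (2.1) if and only if some subgradient has its symbol in $\mathcal P_\Omega$.

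We use Bernstein's inequality $\|\partial_ir\|_\infty\le N\|r\|_\infty$ for scalar, vector, and matrix polynomials of degree at most $N$. A polynomial $r$ is *doubly vanishing* if $r(t_j)=0$ and $\nabla r(t_j)=0$ for all $j$. For a matrix function $f(t)=\sum_kf_ke^{ik\cdot t}$, let
$$
(f(D)\xi)_a=\sum_kf_k\xi_{a-k}.
$$
This operator has norm $\|f\|_\infty$ on $\ell^2(\mathbb Z^2)$, and it multiplies the sequence $e^{-ia\cdot t}$ by $f(t)$.

### A.1. Technical lemmas

The following four lemmas are proved in Section A.7. In all of them the scene is $\Delta$-separated. For finite $E\subset\mathbb Z^2$, let
$$
G(E)=\Bigl[\sum_{a\in E}e^{ia\cdot(t_j-t_l)}\Bigr]_{j,l}
$$
be the Gram matrix of the exponentials on $E$.

**Lemma A.1.** *For integers $u$ and intervals $I$ there are Hermitian matrices $J_1(u,I)$ and $J_2(u,I)$, of norm at most $C(|I|+\Delta^{-1})/\Delta$, such that every rectangle $E=I_1\times I_2$ with $I_i=[u_i,u_i')$ satisfies*
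$$
G(E)-|E|\mathbf I=J_1(u_1,I_2)-J_1(u_1',I_2)+J_2(u_2,I_1)-J_2(u_2',I_1).\tag{A.1}
$$
*In particular, $\bigl\||E|^{-1}G(E)-\mathbf I\bigr\|\le C/(\ell\Delta)$ if both sides of $E$ are at least $\ell\ge1/\Delta$. If $n\ge C/\Delta$, then $\|PX_iP\|\le C/\Delta$.*

**Lemma A.2.** *Let $n\ge C/\Delta$. The values $q_W(t_j)$ and $\nabla q_W(t_j)$ are the same for all subgradients $W$, and*
$$
|q_W(t_j)-\sigma_j|\le\frac C{n\Delta},\qquad|\nabla q_W(t_j)|\le\frac C{n\Delta^2}.
$$

**Lemma A.3.** *There is a numerical constant $C_4$ such that, for $n\ge C_4/\Delta$, some subgradient $W_1$ has $(W_1)_{ab}=0$ whenever $|a-b|>C_4/\Delta$.*

**Lemma A.4.** *Let $\eta$ be a flat certificate of degree at most $m$ satisfying (C1), and let $m\Delta\ge1$. For a sufficiently large numerical constant $C_5$, set*
$$
M=\lceil C_5\delta^{-2}\rceil,\qquad L=Mm,\qquad\gamma=M^{-3}.
$$
*There is a column vector polynomial $f$ of degree at most $8L$, with $f(t_j)=0$ for all $j$ and $\|f\|_\infty^2\le3/2$, that has the following properties. Write $\psi=1-f^*f$ and $\Sigma=2\mathbf I-ff^*$, so that $|\psi|\le1$ and $\frac12\mathbf I\preceq\Sigma\preceq2\mathbf I$.*

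*(a) If $(f(D)\xi)_a=0$, then on $a+[-8L,8L]^2$ the sequence $\xi$ is a linear combination of the $s$ exponentials.*

*(b) Every doubly vanishing $r$ of degree at most $33L$ equals $f^*\Theta[r]f$, where $\Theta[r]$ is a matrix polynomial of degree at most $46L$ and $\|\Theta[r]\|_\infty\le C\|r\|_\infty$.*

*(c) Let $\rho$ be doubly vanishing, of degree at most $m$, with $\|\rho\|_\infty\le3$ and $\operatorname{Re}(\bar\sigma_j\nabla^2\rho(t_j))\succeq\frac12\delta m^2\mathbf I$ for all $j$. Then some matrix polynomial $\Theta_0$ of degree at most $46L$ satisfies*
$$
f^*\Theta_0f=(1-\psi^2)\eta-\psi^2\rho,\qquad\|\Sigma^{-1/2}\Theta_0\Sigma^{-1/2}\|_\infty\le\frac1{1+\gamma}.
$$

### A.2. Proof of Theorem 3.2

We start from the banded subgradient $W_1$ and change its symbol, using filters that annihilate $\mathcal V$. Take $C_0\ge\max\{1,8C_4^2\}$. By (3.1) and Bernstein's inequality, $m^2\ge C_0\Delta^{-2}$. Thus $m\Delta\ge1$, and $q_1:=q_{W_1}$ has degree at most $C_4/\Delta\le m$. We use the notation of Lemma A.4. For any prescribed numerical $\varepsilon>0$, a large $C_1$ gives
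$$
\sqrt{L/n}+\frac m{\delta n}\le\varepsilon\gamma.\tag{A.2}
$$

*Step 1: matching at the sources.* By Lemma A.2 and (C2), there is $\zeta\in\mathcal P_\Omega$ with $\|\zeta\|_\infty\le Cm/(\delta n)\le\delta/8$ such that
$$
\rho=q_1-\eta-\zeta
$$
is doubly vanishing. Bernstein's inequality gives $\|\nabla^2q_1\|\le\frac14C_0\Delta^{-2}$ and $\|\nabla^2\zeta\|\le\frac14\delta m^2$. The left side of (3.1) dominates both $C_0\Delta^{-2}\mathbf I$ and $\delta m^2\mathbf I$. Hence Lemma A.4(c) applies to $\rho$ and provides $\Theta_0$.

*Step 2: filtering.* Let $A^\circ=[8L,n-8L)^2$ and $\mathcal F=\mathbf 1_{A^\circ}f(D)$. This operator uses only entries in $A$, so it acts on $\mathbb C^A$. It vanishes on $\mathcal V$.

Conversely, if $\mathcal F\xi=0$, then Lemma A.4(a) represents $\xi$ by exponentials on each window centered in $A^\circ$. By Lemma A.1, the coefficients on neighboring windows agree. The windows cover $A$, so $\ker\mathcal F=\mathcal V$.

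Set $\Psi=\mathbf I-\mathcal F^*\mathcal F$. Since $\mathcal F\mathcal F^*=\mathbf 1_{A^\circ}(ff^*)(D)\mathbf 1_{A^\circ}$, we have $\mathbf I-\Psi^2=\mathcal F^*\Sigma(D)\mathcal F$. Equivalently,
$$
\|\Psi\xi\|^2+\|\Sigma^{1/2}(D)\mathcal F\xi\|^2=\|\xi\|^2.\tag{A.3}
$$
Thus $\Psi$ is a contraction fixing $\mathcal V$, and $\Psi W_1\Psi$ is a subgradient. Its symbol $q_2$ has degree at most $33L$.

Let $A^+=[-8L,n+8L)^2$, and extend $v(t)$ to $\mathbb Z^2$ by the same formula. On $A$,
$$
\Psi v(t)-\psi(t)v(t)=f(D)^*\bigl[f(t)\mathbf 1_{A^+\setminus A^\circ}v(t)\bigr].
$$
The right side has norm at most $C\sqrt{L/n}$. Therefore $r_1=\psi^2q_1-q_2$ satisfies $\|r_1\|_\infty\le C\sqrt{L/n}$. It is doubly vanishing, by Lemma A.2 and because $1-\psi^2$ is doubly vanishing. Define
$$
\Theta=\Theta_0+\zeta\Sigma+\Theta[r_1].
$$
Using $f^*\Sigma f=1-\psi^2$, we obtain
$$
f^*\Theta f=(1-\psi^2)(\eta+\zeta)-\psi^2\rho+r_1=\eta+\zeta-q_2.\tag{A.4}
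$$

*Step 3: correction for the finite section.* For a matrix polynomial $\widetilde\Theta$ of degree at most $46L$, the symbol of $\mathcal F^*\widetilde\Theta(D)\mathcal F$ is
$$
f^*\Bigl(\sum_ko_k\widetilde\Theta_ke^{ik\cdot t}\Bigr)f,\qquad o_k=\prod_{i=1}^2\Bigl(1-\frac{16L+|k_i|}n\Bigr).
$$
On polynomials of degree at most $N$, the Fourier multiplier $|k_i|/N$ is the identity minus a Fejér mean. It thus has norm at most $2$ for $\|\cdot\|_\infty$. Hence $1-o_k$ has multiplier norm at most $CL/n$ in degree $46L$.

Choose $\widetilde\Theta_k=\Theta_k/o_k$. Since $\|\Theta\|_\infty\le C$, a Neumann series gives $\|\widetilde\Theta-\Theta\|_\infty\le CL/n$. By (A.2),
$$
\beta:=\|\Sigma^{-1/2}\widetilde\Theta\Sigma^{-1/2}\|_\infty\le\frac1{1+\gamma}+\|\zeta\|_\infty+C\sqrt{L/n}<1.
$$

*Step 4: optimality and uniqueness.* Set
$$
W=\Psi W_1\Psi+\mathcal F^*\widetilde\Theta(D)\mathcal F.
$$
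It agrees with $Q$ on $\mathcal V$. By (A.4), its symbol is $\eta+\zeta\in\mathcal P_\Omega$. For unit vectors $\xi,\xi'$, Cauchy–Schwarz and (A.3) give
$$
|\xi^*W\xi'|^2\le\bigl(1-(1-\beta)\|\Sigma^{1/2}(D)\mathcal F\xi\|^2\bigr)\bigl(1-(1-\beta)\|\Sigma^{1/2}(D)\mathcal F\xi'\|^2\bigr).
$$
So $W$ is a subgradient and $x|_S$ is a minimizer. Moreover, $|\xi^*W\xi'|=1$ forces $\xi,\xi'\in\mathcal V$.

If $u$ is any minimizer, then $\operatorname{tr}(W^*\mathcal H(u))=\|\mathcal H(u)\|_*$. The singular vectors of $\mathcal H(u)$ with nonzero singular values therefore lie in $\mathcal V$, and so do its columns. Comparing neighboring columns by Lemma A.1 gives $u_k=\sum_jc_j'e^{-ik\cdot t_j}$ on all of $S$. Since $u=x$ on $\Omega$,
$$
\sum_j(c_j'-c_j)\overline{p(t_j)}=0\qquad\text{for all }p\in\mathcal P_\Omega.
$$
Condition (C2) now yields $c'=c$. ∎

### A.3. Proofs of Proposition 3.3 and Remark 3.4

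For (i), let $\phi(k)=\theta\cdot k-\tau$ be any real affine function that is nonpositive on $\Omega$. For $\varepsilon>0$, the sequence
$$
u_k=e^{-\varepsilon|\phi(k)|}e^{-\varepsilon\phi(k)}x_k
$$
is feasible. The function $e^{-\varepsilon|y|}$ is an average of the characters $e^{i\omega y}$ under a Cauchy law. Multiplying a sequence by $e^{i\omega\phi}$ multiplies its Hankel matrix on both sides by diagonal unitary matrices. Hence
$$
\begin{aligned}
\|\mathcal H(u)\|_*&\le\|\mathcal H(e^{-\varepsilon\phi}x)\|_*
\le e^{\varepsilon\tau}\sum_i\lambda_i\|e^{-\varepsilon\theta\cdot a}\xi_i\|\,\|e^{-\varepsilon\theta\cdot b}\xi_i'\|\\
&=\bigl(1-\varepsilon\phi(\bar k)\bigr)\|\mathcal H(x)\|_*+O(\varepsilon^2).
\end{aligned}
$$
Minimality gives $\phi(\bar k)\le0$, which proves (i).

For (ii), each such $n$ gives a subgradient with $q_W\in\mathcal P_\Omega$ and $\|q_W\|_\infty\le1$. A subsequence of these symbols converges, because $\mathcal P_\Omega$ has finite dimension. By Lemma A.2, the limit is a flat certificate.

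In Remark 3.4 we have $v_1\perp v_2$, so $Wv_j=\sigma_jv_j$ and $W^*v_j=\bar\sigma_jv_j$. Put $y=X_1v_1$. Then $|v_2^*y|=|e^{i\Delta}-1|^{-1}\ge1/\Delta$. Splitting $y$ along $v_2$ and its orthogonal complement gives
$$
-\operatorname{Re}\bigl(\bar\sigma_1\partial_1^2q_W(t_1)\bigr)=2\bigl(\|y\|^2-\operatorname{Re}(\bar\sigma_1y^*Wy)\bigr)\ge4|v_2^*y|^2\ge4\Delta^{-2}.\qquad∎
$$

### A.4. Proof of Proposition 3.5

In this proof, constants may depend on $c_0$. We seek interpolants of the form
$$
\zeta=\sum_j\bigl(a_jK+R^{-1}b_j\cdot\nabla K\bigr)(\cdot-t_j)\in\mathcal P_\Omega.\tag{A.5}
$$
The map from $(a_j,b_j)_j$ to $(\zeta(t_j),R^{-1}\nabla\zeta(t_j))_j$ has diagonal blocks $\operatorname{diag}(1,R^{-2}\nabla^2K(0))$. Their inverses are bounded, since (3.2) gives $-\operatorname{Re}\nabla^2K(0)\succeq c_0R^2\mathbf I$. By (3.3), the off-diagonal part has norm $O(\varepsilon_0)$ for the maximum norm.

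For small $\varepsilon_0$, a Neumann series solves the interpolation problem in (C2) with bounded coefficients. Bernstein's inequality for the nearest term and (3.3) for the others give $\|\zeta\|_\infty\le C$.

For the data $(\sigma_j,0)$, the solution $\eta$ has $a_j=\sigma_j+O(\varepsilon_0)$ and $b_j=O(\varepsilon_0)$. The set of points to which $t_j$ is nearest is star-shaped about $t_j$. On it, the derivatives of order $i\le2$ of $\eta-\sigma_jK(\cdot-t_j)$ are $O(\varepsilon_0R^i)$. This difference and its gradient vanish at $t_j$, so it is $O(\varepsilon_0\min\{1,R^2d^2\})$. Together with (3.2), this proves (C1). ∎

### A.5. Proofs of Theorem 3.6 and Corollary 3.7

*One full window.* Let $\Lambda=[-R,R]^2$ and
$$
F_N(t)=\Bigl|N^{-2}\sum_{a\in[0,N)^2}e^{ia\cdot t}\Bigr|^2.\tag{A.6}
$$
The kernel $K=F_{\lceil R/2\rceil}^2\in\mathcal P_\Lambda$ satisfies (3.2) with a numerical $c_0$. Also $\|\nabla^iK(t)\|\le CR^i(1+R|t|)^{-4}$ for $i\le3$. By separation, the sum in (3.3) is $O((R\Delta)^{-4})$. Proposition 3.5 therefore gives a numerical margin for all phases.

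With normalized measure on $\mathbb T^2$, the interpolants (A.5) of data with $|\alpha_j|\le1$ and $|\beta_j|\le R$ also satisfy
$$
\|\zeta\|_{L^2}^2\le\|\zeta\|_\infty\|\zeta\|_{L^1}\le Cs/R^2.\tag{A.7}
$$

*One sampled window.* We use the following case of [1, Theorem 1.1]. Let $Z_1,\dots,Z_\nu$ be independent copies of a random vector $Z\in\mathbb C^N$ with entries bounded by $1$. Let $s'\ge1$ and $\nu\ge Cs'\log^2(2s')\log(eN)$. With probability at least $1-2e^{-c\nu/s'}$, every $y$ with $\|y\|_1\le\sqrt{s'}$ and $\mathbb E|Z^*y|^2=1$ satisfies $\nu^{-1}\sum_i|Z_i^*y|^2\ge1/2$.

Let $\mathcal G\subset\mathbb T^2$ be the uniform grid with $(16R)^2$ points. Apply this result to $Z=(e^{-ik\cdot t})_{t\in\mathcal G}$, with $k$ uniform in $\Lambda$. Write $\Omega'$ for the sample and $\hat y(k)=\sum_ty_te^{ik\cdot t}$. By homogeneity, on the good event,
$$
\hat y|_{\Omega'}=0\quad\Longrightarrow\quad|\Lambda|^{-1}\sum_{k\in\Lambda}|\hat y(k)|^2\le\|y\|_1^2/s'.
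$$
On $\mathcal P_\Lambda$, the supremum norm is at most twice the maximum over $\mathcal G$. Duality and Cauchy–Schwarz thus give, for every $\zeta\in\mathcal P_\Lambda$,
$$
\operatorname{dist}_\infty(\zeta,\mathcal P_{\Omega'})\le2\max_{\|y\|_1\le1,\ \hat y|_{\Omega'}=0}\Bigl|\sum_ty_t\zeta(t)\Bigr|\le\frac{CR\|\zeta\|_{L^2}}{\sqrt{s'}}.
$$

Fix a small numerical $\varepsilon>0$ and take $s'=Cs/\varepsilon^2$. By (A.7), each of the above interpolants is within $\varepsilon$ of $\mathcal P_{\Omega'}$. The error has values at most $\varepsilon$ and gradients at most $\varepsilon R$. Interpolate these residual data, approximate again, and iterate.

The resulting geometric series is an exact interpolant in $\mathcal P_{\Omega'}$, within $C\varepsilon$ of the original one. Their difference is doubly vanishing, so it is at most $C\varepsilon\min\{1,R^2d^2\}$. Hence $\Omega'$ also has a numerical margin for all phases. The good event does not depend on the scene. For large $C_3$, it holds for all three windows with probability at least $1-R^{-10}$.

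*Proof of (i) and (ii).* Discard the observations outside the three windows. Write $0=\sum_i\pi_ik_i$ with $\pi_i\ge0$ and $\sum_i\pi_i=1$. Let $\eta_i$ be the flat certificate just constructed for the set $(\Omega\cap\Lambda_i)-k_i$ and the phases $\sigma_je^{-ik_i\cdot t_j}$. Put
$$
\eta(t)=\sum_{i=1}^3\pi_ie^{ik_i\cdot t}\eta_i(t)\in\mathcal P_\Omega.
$$
Then $\eta(t_j)=\sigma_j$. The gradient $\nabla\eta(t_j)$ is a multiple of $\sum_i\pi_ik_i$, so it vanishes. Also $|\eta|\le1-c\min\{1,R^2d^2\}$, which gives (3.1) for large $C_2$. The first window solves the interpolation problem in (C2) with norm at most $Cm/R$. Thus $\eta$ has margin $c(R/m)^2$, and Theorem 3.2 applies.

*Proof of (iii).* The singular vectors of $\mathcal H(x)$ lie in $\mathcal V$. Since $B=-A$, the $l$th coordinate of $\bar k$ is an average of the numbers $\xi_i^*X_l\xi_i-\xi_i'^*X_l\xi_i'$. Lemma A.1 gives $|\bar k|\le C/\Delta$. For large $C_2$ this places $\bar k$ outside $\operatorname{conv}\Omega$, and Proposition 3.3(i) excludes minimality.

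*Proof of the corollary.* If $0\in\operatorname{conv}\mathcal D$, then $0$ is interior to the convex hull of finitely many points $y_i\in\mathcal D$, because $\mathcal D$ is open. Since $\lambda\ge C_{\mathcal D}$ is large, the lattice points nearest to the $\lambda y_i$ still contain $0$ in their convex hull. They are centers of windows in $\Omega$ with $R=\lfloor c_{\mathcal D}\lambda\rfloor$. Select three by Carathéodory's theorem and apply (i). The second assertion follows from (iii). ∎

### A.6. Verification of Example 4.3

We take $R$ to be an integer. It is large, since $\Delta\le1$. Fix a nonzero $0\le\phi\in C_c^\infty(0,1)$, and let $\varphi(y)=\phi(R-\|y\|)$. Its Fourier transform is
$$
\hat\varphi(\omega)=2\pi\int\phi(R-r)J_0(r\|\omega\|)\,r\,dr,
$$
where $J_0$ is the Bessel function. Bessel asymptotics and integration by parts in $r$ give
$$
\|\nabla^i\hat\varphi(\omega)\|\le CR^{1+i}(1+R\|\omega\|)^{-1/2}(1+\|\omega\|)^{-3},\qquad i\le3.
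$$
Let $K(t)=\sum_k\varphi(k)e^{ik\cdot t}/\sum_k\varphi(k)$, which is real and even. Poisson summation yields $\|\nabla^iK(t)\|\le CR^i(1+R|t|)^{-1/2}$. It also shows that $K(y/R)\to J_0(\|y\|)$ locally in $C^3$ as $R\to\infty$. These two facts give (3.2) for large $R$.

The $p$th nearest scatterer in the sum (3.3) is at distance at least $c\sqrt p\,\Delta$. That sum is therefore at most $Cs^{3/4}(R\Delta)^{-1/2}$, and Proposition 3.5 and Theorem 3.2 apply.

Finally, suppose that $k\in\Omega$ and $|k_1|\ge|k_2|$. The squared norms of $k\pm(1,0)$ differ by $4|k_1|>2R-1$, so these two points cannot both lie in $\Omega$. Hence there is no $3\times3$ block. ∎

### A.7. Proofs of the technical lemmas

#### A.7.1. Proof of Lemma A.1

We use a band-limited weight, as in Ingham-type estimates for Vandermonde matrices; compare [7]. Let $Y_1,Y_2$ be independent integer random variables with
$$
\mathbb P(Y_i=y)\ \propto\ \Bigl(\frac{\sin(\Delta y/4)}{\Delta y/4}\Bigr)^4.
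$$
Then $\mathbb E|Y_i|\le C/\Delta$, and $\mathbb P(Y_i=y)\ge c\Delta$ for $|y|\le1/\Delta$. By Poisson summation, $\mathbb Ee^{i\theta Y_i}=0$ for $\Delta\le|\theta|\le\pi$. Separation gives $\mathbb E\,G(\{a+Y\})=\mathbf I$ for every $a$, where $Y=(Y_1,Y_2)$.

Each $G(\{a\})$ is positive semidefinite, so $G(a+[-1/\Delta,1/\Delta]^2)\preceq C\Delta^{-2}\mathbf I$. Covering a rectangle by such squares yields
$$
\|G(I_1\times I_2)\|\le C(|I_1|+\Delta^{-1})(|I_2|+\Delta^{-1}).
$$
For $y<0$, interpret a sum over $[u,u+y)$ as minus the sum over $[u+y,u)$. Define
$$
J_1(u,I)=\mathbb E\,G\bigl([u,u+Y_1)\times I\bigr),\qquad J_2(u,I)=\mathbb E\,G\bigl((I+Y_1)\times[u,u+Y_2)\bigr).
$$
These matrices satisfy the stated bound. Since $|E|\mathbf I=\mathbb E\,G(E+Y)$, shifting one coordinate at a time proves (A.1).

For the last claim, write $a_i=\sum_{u=1}^{n-1}\mathbf 1_{\{a_i\ge u\}}$ and apply (A.1) to each of these rectangles. This gives $V^*\operatorname{diag}(a_i)V=\frac{n-1}2\mathbf I+O(1/\Delta)$ in spectral norm. Since $V^*V=\mathbf I+O(1/(n\Delta))$, we get $\|V^*X_iV\|\le C/\Delta$, and hence $\|PX_iP\|\le C/\Delta$. ∎

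#### A.7.2. Proof of Lemma A.2

We need a columnwise analogue of the relative perturbation bounds for polar factors [9]. Let $\tilde v_j$ be the $j$th column of $V(V^*V)^{-1}$. Lemma A.1 gives $\|\tilde v_j-v_j\|\le C/(n\Delta)$.

Write $n^{-2}\mathcal H(x)=QT$ for the polar decomposition, so that $T\succeq0$. Applying this matrix and its adjoint to $\tilde v_j$ gives
$$
T\tilde v_j=c_jQ^*v_j,\qquad TQ^*\tilde v_j=\bar c_jv_j.
$$
Put $y=(\mathbf I-\sigma_jQ^*)\tilde v_j$ and $z=(\mathbf I-\sigma_jQ^*)v_j$. Then $Ty=-|c_j|z$, so $y^*z\le0$. Consequently,
$$
\|z\|^2\le(z-y)^*z\le2\|v_j-\tilde v_j\|\,\|z\|.
$$
Thus $Qv_j-\sigma_jv_j$ and $Q^*v_j-\bar\sigma_jv_j$ are vectors in $\mathcal V$ of norm at most $C/(n\Delta)$. For every subgradient,
$$
q_W(t_j)=v_j^*Qv_j,\qquad\partial_lq_W(t_j)=i\,v_j^*(X_lQ-QX_l)v_j.
$$
The first bound follows at once. In the derivative, the terms $\sigma_jv_j^*X_lv_j$ cancel, and the remainder is at most $C\|PX_lP\|/(n\Delta)$. ∎

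#### A.7.3. Proof of Lemma A.3

We construct a local partition of the identity whose members act as scalars when compressed to $\mathcal V$. Let $\ell=\lceil C'/\Delta\rceil$ with $C'$ large. Partition $[0,n)$ into intervals of lengths between $\ell$ and $2\ell$. Their products partition $A$ into cells $E$. Put $\lambda_E=|E|/n^2$, and write $E'\sim E$ for cells sharing a side.

We claim that there are Hermitian matrices $\Phi_{EE'}=-\Phi_{E'E}$ such that
$$
G(E)-\lambda_EG(A)=\sum_{E'\sim E}\Phi_{EE'},\qquad\|\Phi_{EE'}\|\le C\ell/\Delta,\tag{A.8}
$$
with $C$ independent of $C'$ and $n$.

In (A.1), the terms belonging to interior sides already form such an antisymmetric flow. Let $N_E$ be the sum of the terms belonging to sides on the boundary of $A$. It vanishes for interior cells, and $\|N_E\|\le C\ell/\Delta$. Summing (A.1) gives $\sum_EN_E=G(A)-n^2\mathbf I$. It remains to find a flow whose net outflow at $E$ is
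$$
N_E-\lambda_E\sum_{E_0}N_{E_0}.
$$

For each boundary cell $E_0$ and each cell $E$, send $\lambda_EN_{E_0}$ from $E_0$ to $E$ along a path with two straight legs. The first leg is horizontal if $E_0$ lies in the first or last column, and vertical otherwise.

A given side is crossed by first legs from at most two sources, each with total weight at most $1$. It is crossed by a second leg only if the destination lies in one fixed row or column of cells. Those destinations have total weight at most $2\ell/n$, and there are at most $4n/\ell$ sources. The total weight across any side is thus at most $10$, which proves (A.8).

Let $V_E$ be the matrix $nV$ with the rows outside $E$ replaced by zero. Using positive parts of Hermitian matrices, define
$$
T_{EE'}=V_EG(E)^{-1}(\Phi_{EE'})_+G(E)^{-1}V_E^*,\qquad
\Pi_E=\mathbf 1_E+\sum_{E'\sim E}(T_{E'E}-T_{EE'}),
$$
where $\mathbf 1_E$ is the coordinate projection. The matrix $T_{EE'}$ is positive semidefinite and supported on $E\times E$. Its norm is at most $C/(\ell\Delta)\le1/4$. Hence $\Pi_E\succeq0$, and clearly $\sum_E\Pi_E=\mathbf I$. By (A.8),
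$$
n^2V^*\Pi_EV=G(E)-\sum_{E'\sim E}\Phi_{EE'}=\lambda_EG(A),\qquad\text{that is,}\qquad P\Pi_EP=\lambda_EP.
$$

Now set
$$
W_1=\sum_E\lambda_E^{-1}\Pi_EQ\Pi_E.
$$
For $\xi\in\mathcal V$ we have $Q\Pi_E\xi=\lambda_EQ\xi$, so $W_1\xi=Q\xi$. Also $\|\Pi_E^{1/2}Q\Pi_E^{1/2}\|\le\|\Pi_E^{1/2}P\|^2=\lambda_E$. Therefore, for all $\xi,\xi'$,
$$
|\xi^*W_1\xi'|\le\sum_E\|\Pi_E^{1/2}\xi\|\,\|\Pi_E^{1/2}\xi'\|\le\|\xi\|\,\|\xi'\|.
$$
Thus $W_1$ is a subgradient. Each $\Pi_E$ is supported on $E$ and its neighbors, so $(W_1)_{ab}=0$ for $|a-b|>6\ell$. ∎

#### A.7.4. Proof of Lemma A.4

*Division at one point.* For $y=(y_1,y_2)\in\mathbb T^2$, let $w(y)=(e^{iy_1}-1,e^{iy_2}-1)^T$. Define
$$
\tau_1r=\frac{r(y_1,y_2)-r(0,y_2)}{e^{iy_1}-1},\qquad\tau_2r=\frac{r(0,y_2)-r(0,0)}{e^{iy_2}-1}.
$$
These operators do not increase the degree. By Bernstein's inequality, their norms are at most $CN$ in degree $N$.

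If $r$ and its gradient vanish at $0$, then $\tau_ar(0)=0$. Using the identity $r=r(0)+\sum_aw_a\tau_ar$ twice gives $r=\sum_{a,b}w_aw_b\tau_b\tau_ar$. Since $w_a=-e^{iy_a}\bar w_a$, we obtain
$$
r=w^*Hw,\qquad H_{ab}=-\tfrac12e^{iy_a}(\tau_a\tau_b+\tau_b\tau_a)r.
$$
The matrix $H(0)$ is symmetric, so it equals $\frac12\nabla^2r(0)$.

Put $w^j=w(\cdot-t_j)$. By translation, a doubly vanishing $r$ of degree at most $N$ has $2\times2$ matrix polynomials $H_j[r]$, linear in $r$ and of degree at most $N+1$, with
$$
r=(w^j)^*H_j[r]w^j,\qquad H_j[r](t_j)=\tfrac12\nabla^2r(t_j),\qquad\|H_j[r]\|_\infty\le CN^2\|r\|_\infty.\tag{A.9}
$$

*The filters.* Note that $L\Delta\ge M$. Let $u(t)=L^{-1}(e^{-ia\cdot t})_{a\in[0,L)^2}$ and $U=[u(t_1)\ \cdots\ u(t_s)]$. Define polynomials $p_j$ by
$$
(p_j(t))_j=(U^*U)^{-1}U^*u(t).
$$
Then $p_j(t_j)=1$, and $p_j(t_l)=0$ for $l\ne j$. By Lemma A.1, $\sum_j|p_j|^2\le\|(U^*U)^{-1}\|\le\sqrt2$. With $F_L$ from (A.6), set
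$$
\chi_j=p_jF_L(\cdot-t_j),\qquad g=1-\sum_j|\chi_j|^4\in[-1,1].
$$
Let $u'(t)=(16L+1)^{-1}(e^{-ia\cdot t})_{a\in[-8L,8L]^2}$, and let $P'$ be the orthogonal projection onto the span of the $u'(t_j)$. Define the column vector
$$
f=\bigl(g,\ (c_1L\chi_jw^j)_{j=1}^s,\ M^{-1}(\mathbf I-P')u'\bigr).
$$
It has degree at most $8L$ and vanishes at every $t_j$.

We have $F_L(t)\le\min\{1,C(L|t|)^{-2}\}$. A small numerical $c_1$ therefore makes the squared norm of the middle group at most $1/4$, so $\|f\|_\infty^2\le3/2$. The same decay gives
$$
|\psi(t)|\le C(Ld(t))^{-2}+M^{-2}.\tag{A.10}
$$
The last group of $(f(D)\xi)_a$ is a nonzero multiple of $(\mathbf I-P')(\xi_{a+b})_{b\in[-8L,8L]^2}$. This proves (a).

For (b), define the block diagonal matrix
$$
\Theta[r]=\operatorname{diag}\Bigl(r,\ \bigl((1+g)|\chi_j|^2(c_1L)^{-2}H_j[r]\bigr)_{j=1}^s,\ 0\Bigr).
$$
Then $f^*\Theta[r]f=g^2r+(1+g)(1-g)r=r$. The degree and norm bounds follow from (A.9).

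*Proof of (c).* The polynomial $r_0=(1-\psi^2)\eta-\psi^2\rho$ is doubly vanishing. Its degree is at most $33L$, and $\|r_0\|_\infty\le4$. Set
$$
Z=\psi^2\Theta[\rho]-\gamma\Theta[r_0],\qquad\Theta_0=\frac{\eta\Sigma-Z}{1+\gamma}.
$$
Then $\Theta_0$ has degree at most $46L$, and $f^*\Theta_0f=r_0$. It remains to prove, at each $t$, that
$$
\|\eta\mathbf I-\Sigma^{-1/2}Z\Sigma^{-1/2}\|\le1.\tag{A.11}
$$
Write $d=d(t)$ and $\theta=c_2\delta$. We choose the numerical constant $c_2$ small, and then $C_5$ large.

Suppose first that $md\ge\theta$. By (A.9) and (A.10),
$$
\|Z\|\le C\bigl((M\theta)^{-4}+M^{-2}\bigr)\le\tfrac12\delta\theta^2.
$$
Since $|\eta|\le1-\delta\theta^2$ and $\|\Sigma^{-1}\|\le2$, (A.11) follows.

Now suppose that $md\le\theta$, and let $t_j$ be nearest to $t$. Write
$$
Z=\psi^2\Theta[\rho-\gamma r_0]-\gamma(1-\psi^2)\Theta[r_0].
$$
Bernstein's inequality gives $1-\psi^2\le2\|f\|^2\le CL^2d^2$. The second term therefore has norm at most $Cm^2d^2/M$.

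For $l\ne j$ we have $p_l(t_j)=0$ and $|t-t_l|\ge\Delta/2$, so $|\chi_l(t)|\le CLd\,M^{-2}$. Also $\|H_l[\rho-\gamma r_0]\|_\infty\le Cm^2$. Hence each block $l\ne j$ of the first term has norm at most $Cm^2d^2M^{-4}$.

By (A.9), the scalar block and the $j$th block both factor through $H:=H_j[\rho-\gamma r_0](t)$. More precisely,
$$
Z=\Xi^*(H\oplus H)\Xi+Z',\qquad\|Z'\|\le Cm^2d^2/M,
$$
where $\Xi$ maps a vector with scalar entry $y_0$ and $j$th block $y_j$ to
$$
\psi\cdot\bigl(w^jy_0,\ \sqrt{1+g}\,|\chi_j|(c_1L)^{-1}y_j\bigr)\in\mathbb C^2\oplus\mathbb C^2.
$$
In particular, $m^2\|\Xi\|^2\le C(\theta^2+M^{-2})$.

Bernstein's inequality and (A.9) give
$$
|\eta(t)-\sigma_j|\le C\theta^2,\qquad\bigl\|H-\tfrac12\nabla^2\rho(t_j)\bigr\|\le Cm^2(\theta+M^{-1}).
$$
Put $\omega=\eta(t)/|\eta(t)|$. By our choice of constants,
$$
|\eta(t)|\ge\tfrac12,\qquad\operatorname{Re}(\bar\omega H)\succeq\tfrac18\delta m^2\mathbf I,\qquad\|H\|\le Cm^2.
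$$
Let $\Xi_1=\Xi\Sigma^{-1/2}$ and $T=\bar\omega\,\Xi_1^*(H\oplus H)\Xi_1$. Then
$$
T^*T\preceq Cm^4\|\Xi_1\|^2\,\Xi_1^*\Xi_1\preceq C\delta^{-1}(\theta^2+M^{-2})\operatorname{Re}T\preceq\operatorname{Re}T.
$$
It follows that
$$
(|\eta|\mathbf I-T)^*(|\eta|\mathbf I-T)=|\eta|^2\mathbf I-2|\eta|\operatorname{Re}T+T^*T\preceq|\eta|^2\mathbf I.
$$
The left side of (A.11) is therefore at most
$$
|\eta|+2\|Z'\|\le1-\delta m^2d^2+Cm^2d^2/M\le1.\qquad∎
$$
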